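# On the Utility of Collective Encoding for Joint Communication and Instantaneous Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint communication and instantaneous detection (JCID), a receiver must estimate the binary i.i.d. state of a quantum channel in every time slot and decode a message at the end of the block. The entangled protocols that Yao and Jafar introduced for this task encode the transmitter's share of the entanglement one slot at a time. This work asks whether encoding all slots collectively can help. It improves neither the capacity nor the smallest detection error, on any channel. For the two tasks together, it can account for almost the entire rate. For any fraction less than one, we give a channel with input dimension $d$ on which collective encoders send that fraction of $2\log_2 d$ bits per slot at arbitrarily small detection error. On the same channel the rate of slot-wise encoders vanishes with the error, even with unlimited entanglement across space and time. For collective encoders, the rate vs detection-error region of every finite-dimensional channel has a single-letter formula of Gel'fand–Pinsker type, with auxiliary systems of unbounded size. For identity-depolarizing-erasure channels, we find the optimal tradeoff explicitly, and show that both classes attain it, wherever the optimal effective alphabet size lies in $[5,d^2-5]$. Below that range, we exhibit such channels on which collective encoding is strictly better.

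## I. Introduction

Shared entanglement increases the classical capacity of quantum channels [1] and improves the detection of targets [2]. A growing literature studies communication and sensing together over a single quantum channel [3]–[5]. Yao and Jafar [6] formulated a version in which the two tasks run on different time scales, called *joint communication and instantaneous detection* (JCID). The channel state changes independently in each slot and must be estimated at once, whereas the message may be decoded after a long block. For identity-depolarizing-erasure (IDE) channels, they found the optimal unentangled tradeoff and an entangled inner bound based on superdense coding.

The entangled protocols of [6] are very general. The shared state may be entangled across all slots, the classical code may be arbitrarily long, and the decoder measures all slots together. The encoder, however, is a tensor product: given the message, it applies a separate operation in each slot. We call such encoders *slot-wise*. For communication alone or detection alone this restriction costs nothing (**O2** and **O3** below). This work asks whether it costs anything when the tasks are combined.

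The closest earlier work concerns channels with side information at the transmitter. The Gel'fand–Pinsker theorem [7] was extended to entanglement-assisted quantum channels by Dupuis [8], and a binning code for quantum side information was given by Anshu, Hayashi and Warsi [9]. A related difference of Holevo quantities gives the assisted capacity of a bipartite gate [10]. Our coding theorem applies these methods, with the receiver's share of the entanglement in the role of the side information. Two features are particular to JCID. First, the side information is chosen by the designer and is already held by the receiver. It becomes an obstacle only because of the detection requirement. Second, our main task is a converse for slot-wise encoders acting on a state that is arbitrarily entangled across time, which those coding theorems do not provide.

Product encodings have also been studied with noisy entanglement [11]. Coding across channel uses is known to increase the capacity when entanglement is limited [12], and the random-coding exponent when it is unlimited [13]. Here the entanglement is perfect and unlimited, and the gain is in the rate itself.

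The main results are as follows. Theorem 1 characterizes the region of collective encoders for every pair of finite-dimensional channels. Theorem 2 gives explicit channels, outside the IDE class, on which slot-wise encoders achieve only $O(\sqrt{P_{\sf e}}\log(d/P_{\sf e}))$ bits per slot at small detection error $P_{\sf e}$, while collective encoders can achieve almost $2\log d$. Theorems 3 and 4 determine the entangled tradeoff of IDE channels on a range of detection errors where the two classes agree. For the first example of [6], this range is more than $98\%$ of the tradeoff interval. Theorem 5 separates the classes on an IDE channel with a rarely present target and sufficiently unequal error weights.

*Notation:* All systems are finite-dimensional, and $\log$ has base 2. We write $[a]=\{1,\dots,a\}$ and $A^T=A_1\cdots A_T$. The $d$-dimensional Hilbert space is $\mathcal H_d$. Entropy, mutual information and relative entropy are ${\sf H}$, ${\sf I}$ and ${\sf D}$. The binary entropy and binary relative entropy are $h_b$ and ${\sf D}_b$. The trace norm and Hilbert–Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\langle Y,Y'\rangle=\operatorname{Tr}Y^\dagger Y'$. Identity factors in tensor products are often omitted.

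## II. JCID with Collective Encoding

Let $\mathcal N^{(1)},\mathcal N^{(2)}$ be channels from a $d$-dimensional system $A'$ to a system $A''$. In slot $t$ the channel is $\mathcal N^{(S_t)}$. The $S_t$ are i.i.d., unknown to the transmitter, and satisfy $\Pr(S_t=s)=\theta_s\in(0,1)$. Put $\mathcal N=\theta_1\mathcal N^{(1)}+\theta_2\mathcal N^{(2)}$.

The parties share a state $\rho_{A^TB^T}$ of their choice, which may contain common randomness. The transmitter holds $A^T$ and the receiver holds $B^T$. Given an independent uniform message $W\in[M]$, the transmitter applies a channel $\mathcal E^{(W)}:A^T\to A'^T$ and sends $A'_t$ in slot $t$. The receiver applies a fixed quantum instrument to $A''_tB_t$, obtaining an estimate $\hat S_t\in\{1,2\}$ and a residual system $Q_t$. After slot $T$, it measures $\hat S^TQ^T$ to obtain $\hat W$.

**Definition 1 (Slot-wise vs collective protocols).** A protocol is *slot-wise* if $\mathcal E^{(w)}=\mathcal E_1^{(w)}\otimes\cdots\otimes\mathcal E_T^{(w)}$ for every $w$, where $\mathcal E^{(w)}_t:A_t\to A'_t$. A *collective* protocol may use arbitrary channels $\mathcal E^{(w)}$.

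The slot-wise protocols are exactly the entangled protocols of [6]. The receiver model is the same in both classes.

### A. Performance metrics

Fix weights $\pi_1,\pi_2\in(0,1)$ with $\pi_1+\pi_2=1$. Define

$$P^t_{\rm I}=\Pr(\hat S_t=2\mid S_t=1),\qquad P^t_{\rm II}=\Pr(\hat S_t=1\mid S_t=2),$$

$$P_{\sf c}=\max_w\Pr(\hat W\ne w\mid W=w),\qquad P_{\sf d}=\max_t\,(\pi_1P^t_{\rm I}+\pi_2P^t_{\rm II}).$$

A pair $(R,P_{\sf e})$ with $R\ge0$ is achievable if, for every $\epsilon>0$, some protocol satisfies

$$\tfrac1T\log M\ge R-\epsilon,\qquad P_{\sf c}\le\epsilon,\qquad P_{\sf d}\le P_{\sf e}+\epsilon .$$

The slot-wise and collective regions are $\mathfrak R^*_e\subseteq\mathfrak R^*_{\rm col}$. Their largest rates at error $P_{\sf e}$ are $R_e^*(P_{\sf e})$ and $R^*_{\rm col}(P_{\sf e})$.

The definition in [6] requires $P_{\sf d}\le P_{\sf e}$ without slack. Our converses hold under that definition as stated. Our achievability results hold under it after an arbitrarily small increase of $P_{\sf e}$.

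### B. Results

A *single-slot strategy* consists of a system $B$, a finite ensemble $\{P_X(x),\sigma^x_{A'B}\}$, and an instrument from $A''B$ to $\hat SQ$. The system $A'$ passes through $\mathcal N^{(S)}$, with $S$ independent of $X$, and the instrument is then applied. The marginal $\sigma_B^x$ may depend on $x$.

**Theorem 1 (Collective region).** *For every pair of channels, $\mathfrak R^*_{\rm col}$ is the closure of the set of pairs satisfying*

$$0\le R\le{\sf I}(X;\hat SQ)-{\sf I}(X;B),\tag{1}$$

$$P_{\sf e}\ge\pi_1\Pr(\hat S=2\mid S=1)+\pi_2\Pr(\hat S=1\mid S=2)\tag{2}$$

*for some single-slot strategy. The region is unchanged if the instrument in slot $t$ may depend on $t$ and act on everything the receiver holds at that time.*

The sizes of $X$ and $B$ are not bounded, so the theorem does not by itself make the region computable. It is proved in Appendix A, together with the following observations.

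**O1:** If ${\sf I}(X;B)=0$, then the pairs satisfying (1) and (2) belong to $\mathfrak R_e^*$.

**O2:** The two regions have the same smallest detection error.

**O3:** The two regions have the same largest rate, namely the entanglement-assisted capacity $C_E$ of $\mathcal N$.

We next give channels on which the regions are nevertheless far apart. Fix $d\ge3$ and $c\in(0,\frac12]$. Think of $|1\rangle,\dots,|d-1\rangle$ as the modes of one photon and of $|v\rangle=|d\rangle$ as the vacuum. The output space has one further basis vector $|0\rangle$, which marks an erasure. Put

$$V=|v\rangle\langle v|,\qquad V^\perp=I_d-V,\qquad \lambda=\frac c{1-c},\qquad K=V-\lambda V^\perp .$$

Define $\mathcal N^{(1)}(\rho)=\rho$ and

$$\mathcal N^{(2)}(\rho)=\tfrac12K\rho K+\tfrac12\operatorname{Tr}(V^\perp\rho)\,V+\tfrac12\operatorname{Tr}\!\big[(V+(1-\lambda^2)V^\perp)\rho\big]\,|0\rangle\langle0|.\tag{3}$$

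The three terms describe a phase flip with attenuation, the loss of the photon, and an erasure. For $x\ge0$ let

$$\Gamma(x)=4x\log d+2(1+x)\,h_b\!\Big(\frac x{1+x}\Big).$$

This function is continuous, increasing and concave, and $\Gamma(0)=0$.

**Theorem 2 (Separation).** *For these channels and every $P_{\sf e}>0$,*

$$R_e^*(P_{\sf e})\le\Gamma\!\left(\frac3c\sqrt{\frac{2P_{\sf e}}{\min\{\pi_1,\pi_2\}}}\right),\qquad R^*_{\rm col}(P_{\sf e})\ge2\theta_1(1-c)\log(d-1).\tag{4}$$

The proof is in Appendix B. No protocol can exceed $2\log d$ bits per slot. The collective rate in (4) reaches any fraction less than one of this limit when $c$ and $\theta_2$ are small and $d$ is large. For each such channel, the slot-wise rate tends to zero with $P_{\sf e}$.

**Remark 1.** The collective protocol uses a photon in a superposition of two locations: the channel input, with probability $1-c$, and the receiver's laboratory, with probability $c$. Reliable detection requires the two branches to carry the same state. A slot-wise transmitter cannot reach the second branch, so it cannot modulate the first. Over a long block, the receiver initially holds only a fraction $c$ of the photons. A collective encoder uses a code in which those photons reveal almost nothing about the message, and it therefore does not need access to them.

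**Remark 2.** The detection error of the collective protocol tends to zero with the block length. If $P_{\sf d}=0$ is required exactly, even collective protocols convey nothing over these channels (Appendix B).

**Example 1.** Let $d=1025$, $c=\frac12$, $\theta_1=0.9$ and $\pi_1=\pi_2=\frac12$. At $P_{\sf e}=10^{-6}$, slot-wise protocols achieve less than $0.67$ bits per slot. Collective protocols achieve at least $9$.

## III. Collective Encoding over IDE Channels

An IDE channel has the form

$$\mathcal N^{(s)}(\rho)=(\alpha_s\rho+\beta_sI_d/d)\oplus\gamma_s|0\rangle\langle0|,$$

where $(\alpha_s,\beta_s,\gamma_s)$ is a probability vector. Bars denote averages with weights $\theta_s$. Throughout this section we assume $\bar\alpha,\bar\beta>0$.

### A. Useful definitions

Put $D=d^2$ and $\eta=\bar\alpha/(\bar\alpha+\bar\beta)$. On the compact set

$$\mathcal F=\{(p,q)\in[0,1]^2:\ p\le Dq,\ \ 1-p\le D(1-q)\},$$

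define the continuous functions

$$\Delta(p,q)=(1-\bar\gamma)\,{\sf D}_b\big(\eta p+(1-\eta)q\,\big\|\,q\big),\qquad {\sf R}(p,q)=\Delta(1,1/D)-\Delta(p,q),$$

$${\sf P}(p,q)=\pi_1[\alpha_1(1-p)+\beta_1(1-q)]+\pi_2[\alpha_2p+\beta_2q]+\min_s\pi_s\gamma_s .$$

Here $\Delta(1,1/D)=C_E$. We call $n=Dq$ the *effective alphabet size*. For integer $n$, the pair $({\sf R},{\sf P})$ describes the superdense protocol of [6] that puts total probability $p$ on $n$ Bell states and declares $\hat S=1$ on those states.

### B. Results

**Theorem 3.** *For IDE channels the following hold.*

*(a)* $R^*_{\rm col}(P_{\sf e})\le\max\{{\sf R}(p,q):(p,q)\in\mathcal F,\ {\sf P}(p,q)\le P_{\sf e}\}$.

*(b) If $p\in[0,1]$ and $5\le Dq\le D-5$, then $({\sf R}(p,q),{\sf P}(p,q))\in\mathfrak R^*_e$. Hence, whenever the maximum in (a) is attained at such a point, both $R_e^*(P_{\sf e})$ and $R^*_{\rm col}(P_{\sf e})$ equal that maximum.*

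*(c) If $q=m/(ND)$ for integers $1\le N\le m\le D$, then*

$$R^*_{\rm col}\big({\sf P}(1,q)\big)\ge{\sf R}(1,q)-\bar\beta\,h_b(q).$$

The proof is in Appendix C. Parts (b) and (c) replace a subset of the Bell basis by projections whose sum is a possibly non-integer multiple of the identity. Such families were studied by Kruglyak, Rabanovich and Samoilenko [14]. We construct the ones we need directly.

The range of validity is explicit when the channel is *balanced*, by which we mean

$$\pi_1(1-\gamma_1)=\pi_2(1-\gamma_2),\qquad a\triangleq\pi_1\alpha_1-\pi_2\alpha_2>0 .$$

Put $P_*=\pi_1(1-\gamma_1)+\min_s\pi_s\gamma_s$. The interval from the smallest detection error to the error at full capacity is then $P_{\sf e}=P_*-a(1-z)$ with $z\in[1/D,1]$.

**Theorem 4 (Balanced channels).** *Suppose the channel is balanced and $D\ge10/(1-\eta)$. Let*

$$\overline R(z)=C_E-(1-\bar\gamma)\min_{0<q\le z}{\sf D}_b\big(q+\eta(1-z)\,\big\|\,q\big).$$

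*At $P_{\sf e}=P_*-a(1-z)$ we have $R^*_e=R^*_{\rm col}=\overline R(z)$ for $5/D\le z\le1$. For $1/D\le z<5/D$,*

$$0\le\overline R(z)-R^*_{\rm col}\le\bar\beta\,h_b(5/D)+\bar\alpha\log\Big(1+\frac1{D-5}\Big)=O\Big(\frac{\log d}{d^2}\Big).$$

The proof is in Appendix D. The rate $C_E-\overline R(z)$ that is given up for detection does not depend on $d$.

**Example 2.** Example 1 of [6] has $d=16$, $\alpha_1=\beta_2=1$, $\pi_1=\pi_2=\frac12$ and $\theta_1\le0.05$. Its tradeoff interval is $1/512\le P_{\sf e}\le1/2$. Theorem 4 determines both regions for all $P_{\sf e}\ge5/512$. For $5/512\le P_{\sf e}\le\theta_2/4$ the minimizer is $q=z=2P_{\sf e}$, so

$$R^*_e=R^*_{\rm col}=C_E-{\sf D}_b(\theta_1+2\theta_2P_{\sf e}\,\|\,2P_{\sf e}).$$

Theorem 3(b) does not extend to all $n\ge1$. The next result separates the two classes at $n=3/2$.

**Theorem 5.** *Let $\alpha_1=\beta_2=1$. For each $d\ge2$ there is $\delta>0$ such that, if $\theta_2\le\delta$ and $\pi_2\le\delta$, then*

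$$R^*_{\rm col}(P_{\sf e})\ge R^*_e(P_{\sf e})+\delta\qquad\text{at }P_{\sf e}=\frac{3\pi_2}{2d^2}.$$

The proof, in Appendix E, is by contradiction and gives no numerical value for $\delta$.

## IV. Conclusion

Instantaneous detection constrains the joint state of each transmitted system and its partner at the receiver. That constraint can prevent almost all signaling by separate operations on the slots, while leaving a collective encoder nearly the full superdense rate. On IDE channels the two kinds of encoders agree on the range identified above and can differ outside it. The slot-wise region of general channels remains open, including whether entanglement across time can improve on **O1**. The exact IDE regions at small non-integer alphabet sizes also remain open.

## Appendix A: Proofs of Theorem 1 and O1–O3

### A. Converse proof for Theorem 1

By Fano's inequality, an achievable pair has a sequence of protocols with

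$$\liminf\tfrac1T{\sf I}(W;\hat W)\ge R,\qquad\limsup P_{\sf d}\le P_{\sf e}.\tag{5}$$

Let $G_t$ be everything the receiver holds after slot $t$, including $\hat S^t$, and let $G_0=B^T$. Since ${\sf I}(W;G_0)=0$, the telescoping argument of [10] gives

$${\sf I}(W;\hat W)\le{\sf I}(W;G_T)=\sum_{t=1}^T\big[{\sf I}(W;G_t)-{\sf I}(W;G_{t-1})\big].$$

The state $S_t$ is independent of $WA'_tG_{t-1}$. Slot $t$ therefore defines a single-slot strategy with $X=W$, $B=G_{t-1}$ and $\hat SQ=G_t$. This remains true if the instrument acts on all of $A''_tG_{t-1}$.

Choose $t$ uniformly at random and include a classical copy of it in $X$, $B$ and $Q$. For the resulting strategy, the right side of (1) equals $\frac1T{\sf I}(W;G_T)$, and the right side of (2) is at most $P_{\sf d}$. Together with (5), this proves the converse. ∎

### B. Achievability proof for Theorem 1

We use the binning encoder of [9] and three standard facts [9], [15]. For the first two, let $\{P_X,\varrho^x\}$ be a finite ensemble with Holevo information $\chi$ and mean $\varrho$. Fix $\delta>0$ and draw codewords independently from $P_X^T$.

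- *Packing.* With at most $2^{T(\chi-\delta)}$ codewords, some measurement depending on the codebook identifies each codeword with expected error probability tending uniformly to zero.
- *Covering.* With at least $2^{T(\chi+\delta)}$ codewords, the expected trace distance between their average state and $\varrho^{\otimes T}$ tends to zero.
- *Uhlmann's theorem.* If $\psi_{AB}$ is pure and $\|\psi_B-\sigma_B\|_1\le\epsilon$, then some channel $A\to A'$ maps $\psi_{AB}$ to within $2\sqrt\epsilon$ of $\sigma_{A'B}$ in trace norm.

Fix a strategy with average state $\sigma$. Rate zero is achieved by sharing $\sigma^{\otimes T}$. Now let $0<R<{\sf I}(X;\hat SQ)-{\sf I}(X;B)-2\delta$, and put

$$M=\lceil2^{TR}\rceil,\qquad L=\lceil2^{T({\sf I}(X;B)+\delta)}\rceil .$$

The parties share $T$ purifications of $\sigma_B$. Their common randomness selects independent codewords $x^T(w,l)\sim P_X^T$ for $(w,l)\in[M]\times[L]$. Define

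$$\tilde\sigma^w=\frac1L\sum_{l=1}^L\bigotimes_{t=1}^T\sigma_{A'B}^{x_t(w,l)} .$$

By covering, the $B^T$ marginal of $\tilde\sigma^w$ has expected distance $o(1)$ from $\sigma_B^{\otimes T}$. Uhlmann's theorem therefore supplies an encoder whose output has expected distance $o(1)$ from $\tilde\sigma^w$, uniformly in $w$.

The receiver applies the instrument of the strategy in each slot and retains the codebook. Suppose the encoded state were exactly $\tilde\sigma^w$. Averaged over the codebook, every slot would have input $\sigma$, so the detection metric would equal the right side of (2). By packing, the receiver would decode $(w,l)$ with vanishing error. Passing to the actual encoded state changes each of these probabilities by $o(1)$. ∎

### C. Proofs of O1–O3

If ${\sf I}(X;B)=0$, all letters of positive probability have the same $B$ marginal. Each can then be prepared exactly from a single purification of $\sigma_B$. The protocol above with $L=1$ is slot-wise, which proves **O1**.

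Replacing an ensemble by its average state preserves (2) and makes ${\sf I}(X;B)=0$. This proves **O2**.

No protocol exceeds $C_E=\max_\psi{\sf I}(A'';B)_{\mathcal N(\psi)}$ [1]. Take a maximizer $\psi_{A'B}$ and let $\omega=\mathcal N(\psi)$. Use $L$ copies of $B$ and the equiprobable letters $\sigma^x=\psi_{A'B_x}\otimes\psi_B^{\otimes(L-1)}$, $x\in[L]$. Then ${\sf I}(X;B^L)=0$. With $\bar\omega$ denoting the average output,

$${\sf I}(X;A''B^L)=C_E-{\sf D}\big(\bar\omega\,\|\,\omega_{A''}\otimes\psi_B^{\otimes L}\big).$$

The convex-split lemma [16] bounds the last term by $\log(1+k/L)$ whenever $\omega\le k\,\omega_{A''}\otimes\psi_B$. Such a finite $k$ exists. Use the instrument that leaves the state unchanged and guesses $\hat S=1$. Then **O1** and $L\to\infty$ prove **O3**. ∎

## Appendix B: Proof of Theorem 2

### A. Converse for slot-wise protocols

For a slot-wise protocol, let $C_t$ consist of all systems of $\rho$ other than $A_t$. Let $\sigma_t^w$ be the state on $A'_tC_t$ obtained by applying only $\mathcal E_t^{(w)}$ to $\rho$. Its $C_t$ marginal does not depend on $w$. With $W'$ an independent copy of $W$, define

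$$\epsilon_t=\tfrac12\,\mathbb E\,\|\sigma_t^W-\sigma_t^{W'}\|_1 .\tag{6}$$

**Lemma 1.** *Every slot-wise protocol satisfies ${\sf I}(W;A'^TB^T)\le\sum_t\Gamma(\epsilon_t)$.*

*Proof.* We replace one encoder at a time, following the continuity argument of Leung and Smith [17]. Put $\bar{\mathcal E}_t=\mathbb E\,\mathcal E_t^{(W)}$. Let $\zeta_t$ be the state on $WA'^TB^T$ obtained by using $\mathcal E_j^{(W)}$ for $j\le t$ and $\bar{\mathcal E}_j$ for $j>t$. In $\zeta_0$ the message is independent of the other systems, and $\zeta_T$ is the actual encoded state.

The states $\zeta_t$ and $\zeta_{t-1}$ agree after $A'_t$ is traced out. They arise by applying the same channel on $WC_t$ to

$$\mathbb E\big[|W\rangle\langle W|\otimes\sigma_t^W\big]\quad\text{and}\quad\mathbb E\big[|W\rangle\langle W|\otimes\sigma_t^{W'}\big],$$

respectively. Hence $\frac12\|\zeta_t-\zeta_{t-1}\|_1\le\epsilon_t$. Writing $G$ for the systems other than $W$ and $A'_t$, we have

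$${\sf I}(W;A'_tG)={\sf I}(W;G)+{\sf H}(A'_t|G)-{\sf H}(A'_t|GW).$$

The first term is the same in both states. By [18], two states with $\frac12\|\zeta-\zeta'\|_1\le\epsilon\le1$ have conditional entropies of a $d$-dimensional system that differ by at most $\Gamma(\epsilon)/2$, whatever the conditioning system. The mutual information therefore changes by at most $\Gamma(\epsilon_t)$. Sum over $t$. ∎

The next lemma shows that, for the channels (3), reliable detection makes the input nearly a function of the systems that are not transmitted.

**Lemma 2.** *Fix an instrument on $A''B$. There is a linear operator $J:B\to A'B$ with the following property. If $C$ is any system and the input $\sigma_{A'BC}$ has detection metric $P=\pi_1P_{\rm I}+\pi_2P_{\rm II}$, then*

$$\|\sigma-J\sigma_{BC}J^\dagger\|_1\le2\nu+\nu^2,\qquad \nu=\nu(P)\triangleq\frac1c\sqrt{\frac{2P}{\min\{\pi_1,\pi_2\}}}.$$

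*Proof.* Let $\Lambda$ be the effect of the outcome $\hat S=1$, compressed to the unerased space $\mathcal H_d\otimes B$. Define $J=c^{-1}\Lambda(|v\rangle\otimes I_B)$. Purify $\sigma$ as $\phi=\sum_{i=1}^d|i\rangle\otimes\phi_i$, and put

$$e_1=\langle\phi|(I-\Lambda)|\phi\rangle,\qquad e_2=\langle\phi|K\Lambda K|\phi\rangle,\qquad e_3=\sum_{i<d}\langle v,\phi_i|\Lambda|v,\phi_i\rangle .$$

Then $P_{\rm I}=e_1$ and, by (3), $P_{\rm II}\ge(e_2+e_3)/2$. Thus $e_1+e_2+e_3\le c^2\nu^2$.

Since $V=(1-c)K+cI$ and $J\phi_d=c^{-1}\Lambda V\phi$,

$$\phi-J\phi_d=(I-\Lambda)\phi-\frac{1-c}c\,\Lambda K\phi .$$

Using $0\le\Lambda\le I$, we obtain

$$b\triangleq\|\phi-J\phi_d\|\le\frac{c\sqrt{e_1}+(1-c)\sqrt{e_2}}c\le\frac{\sqrt{e_1+e_2}}c,\qquad\sum_{i<d}\|J\phi_i\|^2\le\frac{e_3}{c^2}.$$

It follows that

$$\Big\||\phi\rangle\langle\phi|-\sum_{i=1}^dJ|\phi_i\rangle\langle\phi_i|J^\dagger\Big\|_1\le b(2+b)+\frac{e_3}{c^2}\le2\nu+\nu^2 .$$

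Tracing out the purifying system proves the lemma. ∎

Apply Lemma 2 to $\sigma_t^w$ with $B=B_t$ and $BC=C_t$. The operator $J\rho_{C_t}J^\dagger$ is the same for every $w$. The detection metrics of these inputs have average at most $P_{\sf d}$, and $2\nu(P)+\nu(P)^2$ is concave and increasing in $P$. The triangle inequality gives

$$\epsilon_t\le\min\{1,\ 2\nu(P_{\sf d})+\nu(P_{\sf d})^2\}\le3\nu(P_{\sf d}).$$

Since ${\sf I}(W;\hat W)\le{\sf I}(W;A'^TB^T)$, Lemma 1 and (5) prove the first bound in (4). ∎

For Remark 2, suppose that a collective protocol has $P_{\sf d}=0$. Lemma 2 then holds with $\nu=0$ for each message and slot. Applying it to the slots in turn shows that the encoded state is $J^{\otimes T}\rho_{B^T}(J^\dagger)^{\otimes T}$ for every message.

### B. Achievability for collective protocols

Let $k=d-1$ and $B=B'B''$, where $B'\cong\mathcal H_d$ and $B''\cong\mathcal H_k$. Let $\{\varphi_x\}_{x\in[k^2]}$ be a Bell basis of $\operatorname{span}\{|1\rangle,\dots,|k\rangle\}\otimes\mathcal H_k$. Use the equiprobable orthonormal letters

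$$|\psi_x\rangle=\sqrt c\,|v\rangle_{A'}|\varphi_x\rangle_{B'B''}+\sqrt{1-c}\,|v\rangle_{B'}|\varphi_x\rangle_{A'B''}.$$

Let $\Pi$ project onto their span. The receiver measures $\{\Pi,I-\Pi\}$ projectively, declares $\hat S=1$ on the first outcome, and keeps the post-measurement state.

Under $\mathcal N^{(1)}$ the output is supported on $\Pi$. Under $\mathcal N^{(2)}$ it is supported on $I-\Pi$. Indeed, for the first term of (3),

$$\langle\psi_{x'}|K|\psi_x\rangle=\big(c-\lambda(1-c)\big)\delta_{xx'}=0 .$$

The second term leaves both $A''$ and $B'$ in the vacuum, and the third is an erasure. Thus $\hat S=S$, and the measurement causes no disturbance.

The marginal of a letter is

$$\psi^x_B=c\,|\varphi_x\rangle\langle\varphi_x|\oplus(1-c)\,V\otimes I_k/k,$$

so ${\sf I}(X;B)=2c\log k$. Given $S=1$, the receiver can identify $X$. Given $S=2$, it still holds $B$. Hence

$${\sf I}(X;\hat SQ)-{\sf I}(X;B)\ge2\theta_1\log k+\theta_2{\sf I}(X;B)-{\sf I}(X;B)=2\theta_1(1-c)\log k .$$

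Theorem 1 gives the second bound in (4). ∎

## Appendix C: Proof of Theorem 3

For an operator $Y$ on $A'$ and any other system, define

$$\mathcal T(Y)=\frac{I_d}d\otimes\operatorname{Tr}_{A'}Y=\frac1D\sum_UUYU^\dagger,$$

where $U$ runs over the $D$ generalized Pauli operators on $A'$. One of these is the identity, which gives the Pimsner–Popa inequality [19],

$$Y\le D\,\mathcal T(Y)\qquad\text{for }Y\ge0.\tag{7}$$

For an input $\sigma$, write $\tau=\mathcal T(\sigma)$ and $\omega=\eta\sigma+(1-\eta)\tau$. The output of $\mathcal N$ is $(1-\bar\gamma)\omega\oplus\bar\gamma\sigma_B$, and ${\sf D}(\omega\|\tau)=\log d+{\sf H}(\sigma_B)-{\sf H}(\omega)$. An ensemble with average $\sigma$ therefore satisfies

$${\sf I}(X;A''B)-{\sf I}(X;B)=(1-\bar\gamma)\big[\mathbb E\,{\sf D}(\omega^X\|\tau^X)-{\sf D}(\omega\|\tau)\big].\tag{8}$$

### A. Converse proof for part (a)

Let $\Lambda$ be the unerased block of the effect for $\hat S=1$. Put $p=\operatorname{Tr}\Lambda\sigma$ and $q=\operatorname{Tr}\Lambda\tau$. By (7), $(p,q)\in\mathcal F$. Erasures contribute at least $\min_s\pi_s\gamma_s$ to the detection metric, so the metric is at least ${\sf P}(p,q)$.

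Data processing under the test $\Lambda$ gives $(1-\bar\gamma){\sf D}(\omega\|\tau)\ge\Delta(p,q)$.

By (7) again, $\tau^x=\frac1D\sigma^x+(1-\frac1D)\varrho^x$ for some state $\varrho^x$. The state $\omega^x$ is a mixture of the same two states, with weight $\eta+(1-\eta)/D$ on $\sigma^x$. Data processing under the channel that prepares these two states gives $(1-\bar\gamma){\sf D}(\omega^x\|\tau^x)\le\Delta(1,1/D)$.

Since ${\sf I}(X;\hat SQ)\le{\sf I}(X;A''B)$, equation (8) bounds the right side of (1) by ${\sf R}(p,q)$. Theorem 1 and the compactness of $\mathcal F$ finish the proof. ∎

### B. Achievability proofs for parts (b) and (c)

Take $B=\mathcal H_d\otimes\mathcal H_N$. Let $\Phi_1,\dots,\Phi_D$ be the Bell projections on $A'$ and the first factor of $B$. Suppose that $\Pi_1,\dots,\Pi_D$ are projections on $\mathcal H_N$ with $\sum_i\Pi_i=nI$, where $n=Dq$. Then $\Pi=\sum_i\Phi_i\otimes\Pi_i$ is a projection with $\mathcal T(\Pi)=qI$. We will construct ensembles with the following properties.

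1. Each letter has the form $\sigma^x=\sum_i\Phi_i\otimes F_i^x/\operatorname{Tr}F^x$. Here the $F_i^x$ are mutually orthogonal projections with sum $F^x$.
2. Each letter is supported on $\Pi$ or on $I-\Pi$.
3. The average is the mixture, with weights $p$ and $1-p$, of the maximally mixed states on these two subspaces.

The receiver measures projectively with three outcomes: $\Pi$, its complement in the unerased space, and erasure. It declares $1$ on the first, $2$ on the second, and the better guess on the third. By property 3, $\tau$ is maximally mixed and the detection metric is ${\sf P}(p,q)$.

By property 1, $\tau^x=(I_D/D)\otimes F^x/\operatorname{Tr}F^x$, and $\sigma^x$ is maximally mixed on a fraction $1/D$ of its support. Hence (8) equals ${\sf R}(p,q)$.

Let $\mathcal P(Y)=\Pi Y\Pi+(I-\Pi)Y(I-\Pi)$. This map fixes $\omega$ and every $\sigma^x$, and ${\sf H}(\mathcal P\varrho)-{\sf H}(\varrho)={\sf D}(\varrho\|\mathcal P\varrho)$ for all states $\varrho$. Therefore

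$$\begin{aligned}{\sf I}(X;\hat SQ)-{\sf I}(X;B)&={\sf R}(p,q)-(1-\bar\gamma)\,\mathbb E\,{\sf D}(\omega^X\|\mathcal P\omega^X)\\&\ge{\sf R}(p,q)-\bar\beta\,\mathbb E\,{\sf D}(\tau^X\|\mathcal P\tau^X).\end{aligned}\tag{9}$$

The last step uses the joint convexity of relative entropy.

*Part (b).* The region is closed, so we may assume that $n$ is rational. Write $n-\lfloor n\rfloor=l/N$ with $0\le l<N$.

We first construct five projections with sum $(2+l/N)I$. For $j=0,\dots,N-1$ put $g_j=\frac12+\frac{j+1/2}N$, and define

$$G_1=\operatorname{diag}(g_j)_j,\qquad G_2=\operatorname{diag}\big(g_{(l-1-j)\bmod N}\big)_j .$$

The eigenvalues of each matrix come in pairs $1\pm b$ with $0<b<\frac12$, apart from a possible eigenvalue $1$. The matrix $\operatorname{diag}(1+b,1-b)$ is the sum of the projections onto the two vectors $\big(\sqrt{(1+b)/2},\pm\sqrt{(1-b)/2}\big)$. Thus $G_1=\Pi_1+\Pi_2$ and $G_2=\Pi_3+\Pi_4$ for suitable projections. Entry $j$ of $G_1+G_2$ is $1+l/N$ if $j<l$, and $2+l/N$ otherwise. Let $\Pi_5$ project onto the coordinates $j<l$.

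Split the remaining $D-5$ indices into a set $\mathcal J$ of size $k=\lfloor n\rfloor-2$ and its complement $\mathcal J'$. Both are nonempty. Put $\Pi_j=I$ on $\mathcal J$ and $\Pi_j=0$ on $\mathcal J'$. Then $\sum_i\Pi_i=nI$. For $i\in[5]$ and $j\in\mathcal J$, take the letters

$$\frac{\Phi_i\otimes\Pi_i+\Phi_j\otimes(I-\Pi_i)}N\ \text{ with probability }\frac1{nk},\qquad\frac{\Phi_j\otimes I}N\ \text{ with probability }\frac{n-5}{nk}.$$

These probabilities are nonnegative and sum to one. In the average, the coefficient of $\Phi_i$ is $\Pi_i/(nN)$. Since $\sum_{i\le5}\Pi_i=(n-k)I$, the coefficient of $\Phi_j$ is

$$\frac{5-(n-k)+(n-5)}{nkN}\,I=\frac I{nN}.$$

The average is therefore $\Pi/(nN)$.

Because $D-n\ge5$, the same construction applies to the projections $I-\Pi_i$ and the set $\mathcal J'$. Mix the two ensembles with weights $p$ and $1-p$. Properties 1–3 hold, and $F^x=I$ for every letter. Thus ${\sf I}(X;B)=0$ and the last term of (9) vanishes. Part (b) follows from **O1**. ∎

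*Part (c).* Let $\zeta$ be a primitive $m$th root of unity. For $i\in[m]$, let $\Pi_i$ project onto $N^{-1/2}(\zeta^{ij})_{j\in[N]}$, and put $\Pi_i=0$ for $i>m$. Since $N\le m$, we have $\sum_i\Pi_i=(m/N)I$. The equiprobable letters $\Phi_i\otimes\Pi_i$, $i\in[m]$, have properties 1–3 with $p=1$.

The average entropy of the states left by a projective measurement is at most the initial entropy [20]. Hence ${\sf D}(\tau^x\|\mathcal P\tau^x)\le h_b(\operatorname{Tr}\Pi\tau^x)$. By concavity, the average of this bound is at most $h_b(q)$. Apply (9) and Theorem 1. If the resulting lower bound is negative, use rate zero with the average state. ∎

## Appendix D: Proof of Theorem 4

For a balanced channel, ${\sf P}(p,q)=P_*-a(p-q)$. The constraint in Theorem 3(a) becomes $p-q\ge1-z$, which forces $q\le z$. Since $\Delta(p,q)$ increases in $p$ for $p\ge q$, we obtain $R^*_{\rm col}\le\overline R(z)$. For $z=1$, this bound is attained by Theorem 3(b) with $p=q=\frac12$.

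For $z<1$, put $b=\eta(1-z)$. The function $q\mapsto{\sf D}_b(q+b\|q)$ is convex on $(0,1-b]$. Its derivative, in nats, is

$$\int_q^{q+b}\frac{dx}{x(1-x)}-\frac b{q(1-q)}.$$

This is negative at $q=(1-b)/2$, and positive at $q=\frac12$ if $b<\frac12$. The function therefore has a minimizer $q_0\in[(1-b)/2,\frac12]$. The assumption on $D$ gives $5/D\le q_0\le1-5/D$. The minimum in $\overline R(z)$ is attained at $q=\min\{z,q_0\}$. If $z\ge5/D$, Theorem 3(b) applies with this $q$ and $p=q+1-z$.

If $1/D\le z<5/D$, then $\overline R(z)={\sf R}(1,z)$. Put

$$n=Dz,\qquad N=\lfloor D/n\rfloor,\qquad m=\lfloor nN\rfloor,\qquad q=\frac m{ND}.$$

Then $N\le m\le D$ and $m\ge D-5$, so $1\le z/q\le1+1/(D-5)$. With $r=\eta+(1-\eta)x$, the derivative of ${\sf D}_b(r\|x)$ with respect to $x$ is, in nats,

$$(1-\eta)\ln\frac r{(1-\eta)x}-\frac\eta x\ \ge\ -\frac\eta x .$$

Integrating gives ${\sf R}(1,z)-{\sf R}(1,q)\le\bar\alpha\log(z/q)$. Finally, ${\sf P}(1,q)\le P_{\sf e}$ and $h_b(q)\le h_b(5/D)$. Theorem 3(c) completes the proof. ∎

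## Appendix E: Proof of Theorem 5

Put $q=3/(2D)$, so that $P_{\sf e}=\pi_2q={\sf P}(1,q)$. Theorem 3(c), with $m=3$ and $N=2$, gives a lower bound on $R^*_{\rm col}$ that does not depend on $\pi_2$ and tends to $\log\frac32$ as $\theta_2\to0$. It therefore suffices to show that

$$\limsup_{\pi_2\to0}\ \sup_{\theta_2}\ R_e^*(\pi_2q)<\log\tfrac32 .$$

Suppose this fails. Taking the slack in the definition of achievability to be at most $\pi_2^2$, we obtain a sequence of slot-wise protocols with

$$\max_tP^t_{\rm I}\to0,\qquad\max_tP^t_{\rm II}\le q+o(1),\qquad\tfrac1T{\sf I}(W;A'^TB^T)\ge\log\tfrac32-o(1).\tag{10}$$

All limits below are along this sequence, in which the auxiliary dimensions may grow. We use $C_t$, $\sigma_t^w$ and $\epsilon_t$ from Appendix B, and $\mathcal T$ from Appendix C. We will find two encoded states that stay apart, and then show that they must approach each other.

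### A. Selecting one slot and two messages

Let $\Lambda$ be the unerased block of the effect for $\hat S=1$. Put $\Omega=\mathcal T(\Lambda)$ and $\tau_t=(I_d/d)\otimes\rho_{C_t}$, so that $P_{\rm II}^t=\operatorname{Tr}\tau_t\Omega$. Define

$$u_t={\sf H}(A'_t|B_t),\qquad v_t=\mathbb E\,{\sf H}(A'_t|C_t)_{\sigma_t^W}\ \ge-\log d .$$

Given $W$, the system $A'^{t-1}B^T$ is obtained from $C_t$ by a channel. The chain rule and data processing give

$${\sf I}(W;A'^TB^T)=\sum_t{\sf I}(W;A'_t|A'^{t-1}B^T)\le\sum_t(u_t-v_t).\tag{11}$$

Choose positive numbers $\kappa\to0$ with $\kappa\ge\max_tP_{\rm I}^t$. Apply data processing under $\mathcal T$ to the relative entropy between the average state of $A'_tB_t$ and the operator $\Lambda+\kappa I$. Since $\log(\Lambda+\kappa I)\ge(I-\Lambda)\log\kappa$, this yields

$$u_t\le\log d+\operatorname{Tr}\tau_t\log(\Omega+\kappa I)+\kappa\log\tfrac1\kappa\le\log(dq)+o(1),\tag{12}$$

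uniformly in $t$. The second step is Jensen's inequality.

Thus $u_t-v_t\le\log\frac32+o(1)$ for all $t$. By (10) and (11), equality holds up to $o(1)$ for all but a vanishing fraction of the slots. By (10), Lemma 1 and the concavity of $\Gamma$, the average of $\epsilon_t$ stays bounded away from zero. Since $\epsilon_t\le1$, we can select a slot in each protocol such that

$$u_t\to\log(dq),\qquad v_t\to-\log d,\qquad\liminf\epsilon_t>0 .$$

We now drop the index $t$. Let $x$ have the spectral distribution of $(\Omega+\kappa I)/q$ in the state $\tau$. By (10) and (12), $\mathbb E[x-1-\ln x]\to0$. The variable $x$ is bounded, so

$$\|(\Omega-qI)\sqrt\tau\|_2\to0.\tag{13}$$

By Markov's inequality and (6), we can also select two messages whose states $\sigma,\sigma'$ on $A'C$ satisfy

$$\liminf\|\sigma-\sigma'\|_1>0,\tag{14}$$

and each of which has ${\sf H}(A'|C)\to-\log d$ and passes the test $\Lambda$ with probability tending to one. Both satisfy $\mathcal T(\sigma)=\mathcal T(\sigma')=\tau$.

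### B. Replacing the states by projections

Purify $\sigma$ by a system $E$. Then

$${\sf D}\big(\sigma_{A'E}\,\|\,(I_d/d)\otimes\sigma_E\big)=\log d+{\sf H}(A'|C)_\sigma\to0 .$$

Append to $C$ a large ancilla in a fixed pure state, with dimension divisible by $d$, using the same ancilla for $\sigma$ and $\sigma'$. By Pinsker's inequality and Uhlmann's theorem, there is a factorization $C\cong\mathcal H_d\otimes C'$ in which $\sigma$ is within $o(1)$, in trace norm, of a state $\Phi_1\otimes\varrho_{C'}$.

Put $F=\Phi_1\otimes I_{C'}$. Applying $\mathcal T$ shows that $\tau$ is within $o(1)$ of $(I_D/D)\otimes\varrho_{C'}$, which commutes with $F$. Hence

$$\mathcal T(F)=I/D,\qquad\|\sigma-DF\tau\|_1\to0,\qquad\|[F,\sqrt\tau]\|_2\to0,\qquad\|(I-\Lambda)F\sqrt\tau\|_2\to0.\tag{15}$$

The third statement uses the Powers–Størmer inequality $\|\sqrt\varrho-\sqrt{\varrho'}\|_2^2\le\|\varrho-\varrho'\|_1$ [21]. The fourth uses $\operatorname{Tr}(I-\Lambda)\sigma\to0$. The same argument gives a projection $F'$ satisfying (15) with $\sigma'$.

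Call a sequence of operators $Y$, bounded in operator norm, *central* if $\|[Y,\sqrt\tau]\|_2\to0$. This implies $\|[Y,\tau]\|_1\to0$. Central sequences are closed under sums, products and adjoints. By polynomial approximation, they are closed under square roots of positive elements. They are also closed under $\mathcal T$, because $[\mathcal T(Y),\sqrt\tau]=\mathcal T([Y,\sqrt\tau])$.

### C. The projections must approach each other

Let $y=(I-F)F'(I-F)$. Fix an integer $m\ge1$ and put

$$g_m(x)=1-(1-x)^m,\qquad G=g_m(y),\qquad Y=F+G,\qquad\xi=\mathcal T(G)^{1/2}\sqrt\tau .$$

Since $0\le G\le I-F$, we have $0\le Y\le I$. Moreover, $Y=FZ+F'Z'$ for central sequences $Z,Z'$. Moving the central factors past $\sqrt\tau$ and using (13) and (15), we obtain

$$\|(I-\Lambda)Y\xi\|_2\to0,\qquad\|(\Omega-qI)\xi\|_2\to0.\tag{16}$$

The operator $\xi$ acts trivially on $A'$, so $\langle\xi,Z\xi\rangle=\langle\xi,\mathcal T(Z)\xi\rangle$ for every operator $Z$. Also $\|\xi\|_2^2=\operatorname{Tr}\tau G$. It follows that

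$$\begin{aligned}q\operatorname{Tr}\tau G&=\langle\xi,\Lambda\xi\rangle+o(1)\\&\ge\langle\xi,(2Y-Y^2)\xi\rangle-o(1)\\&\ge\langle\xi,Y\xi\rangle-o(1)\\&=\tfrac1D\operatorname{Tr}\tau G+\operatorname{Tr}\tau\,\mathcal T(G)^2-o(1).\end{aligned}\tag{17}$$

The second line comes from expanding $\langle(I-Y)\xi,\Lambda(I-Y)\xi\rangle\ge0$ and applying (16). By centrality and (7),

$$\operatorname{Tr}\tau\,\mathcal T(G)^2=\operatorname{Tr}\tau\,\mathcal T(G)G=\operatorname{Tr}\tau\,G^{1/2}\mathcal T(G)G^{1/2}+o(1)\ge\tfrac1D\operatorname{Tr}\tau G^2-o(1).$$

Since $Dq=\frac32$, inequality (17) becomes $\frac12\operatorname{Tr}\tau G\ge\operatorname{Tr}\tau G^2-o(1)$.

Pass to a subsequence along which the spectral distribution of $y$ in the state $\tau$ converges weakly to a probability measure $\mu$ on $[0,1]$. Then $\frac12\int g_m\,d\mu\ge\int g_m^2\,d\mu$ for every $m$. Letting $m\to\infty$ gives $\frac12\mu((0,1])\ge\mu((0,1])$. Hence $\mu((0,1])=0$ and $\operatorname{Tr}\tau y\to0$.

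Finally, centrality and $\operatorname{Tr}\tau F=\operatorname{Tr}\tau F'=1/D$ give

$$\|(F-F')\sqrt\tau\|_2^2=\frac2D-2\operatorname{Re}\operatorname{Tr}\tau F'F=2\operatorname{Tr}\tau y+o(1)\to0 .$$

By (15), $\|\sigma-\sigma'\|_1\to0$. This contradicts (14) and proves Theorem 5. ∎
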